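# Polynomial stochastic games without discounting

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a polynomial stochastic game, two opponents choose points of a cube at each of finitely many states, and the payoffs and transition probabilities are polynomials in these points. We study the computation of the uniform (long-run average) value when the cube has fixed dimension. If one player controls the transitions, the value can be computed to accuracy $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$. If the transitions are additive, as with perfect information or switching control, the game reduces to a finite game and has a fully polynomial approximation scheme. For general transitions, it is PosSLP-hard to tell a value near $0$ from a value near $1$, already with three states and actions in the square. Thus the recent polynomial-time algorithm for finite stochastic games does not extend to polynomial games unless PosSLP is in P.

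## I. Introduction

A stochastic game is a model of repeated conflict in which the actions of the players determine both a payoff and the next state. Shapley [1] showed that finite zero-sum games have a value when payoffs are discounted. Mertens and Neyman [2] proved that they also have a *uniform value*, which each player can approximately guarantee over all long horizons. For decades, efficient algorithms were known only under restrictions such as the single-controller assumption, which says that only one player influences the transitions. It leads to linear programs for both the discounted [3] and the undiscounted problem [4].

Shah and Parrilo [5] carried the discounted part of this theory over to a continuum of actions. They solved single-controller games with polynomial data on an interval by semidefinite programming. They proposed to treat the other classical tractable classes next: perfect information, switching control, additive games, and separable rewards with state independent transitions (SER-SIT). Laraki and Lasserre [6] applied semidefinite methods to discounted polynomial absorbing games. Bolte, Gaubert and Vigeral [7] proved that every polynomial stochastic game has a uniform value, but their proof gives no efficient algorithm.

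Two recent results suggest that assumptions on the controller are no longer needed. Discounted values are fixed points of contractions in the maximum norm, and such fixed points can now be approximated in polynomial time by a method of OpenAI; see Fearnley [8]. Building on this method, Asadi [9] approximated the uniform value of every finite stochastic game in polynomial time. Neither result covers undiscounted games with polynomial data. Taking a discount factor close to one does not help, since it may need exponentially many digits even with one player.

The main contribution of this paper is to show that, in this remaining case, control of the transitions does matter. For action sets $[0,1]^k$ with $k$ fixed, we establish the following:

1. With a single controller, the uniform value can be approximated in time polynomial in the input size and $\log(1/\varepsilon)$.
2. With additive transitions, one can construct a finite game, of size polynomial in the input size and $1/\varepsilon$, whose uniform value differs by at most $\varepsilon$. Together with [9] and a remark on SER-SIT games, this gives approximation schemes for all the classes listed in [5].
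3. With general transitions and $k\ge2$, every nontrivial approximation is PosSLP-hard.

PosSLP asks whether the integer computed from the constant $1$ by a given sequence of additions, subtractions and multiplications is positive. It captures polynomial-time computation with exact unit-cost arithmetic, including the comparison of sums of square roots, and it is not known to be in NP [10]. The closest earlier hardness results concern exact values of finite games [11] and approximation for infinite-state Markov chains [12].

Section II describes the problem, and Section III collects facts about finite games. Sections IV, V and VI prove the three results. Section VII gives an example, and Section VIII states what remains open.

## II. Problem description

### A. Stochastic games

Fix a dimension $k$. Degrees of polynomial bounds may depend on $k$. A game is specified by:

1. The state space $\mathcal S=\{1,\dots,S\}$.
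2. The action set $A=[0,1]^k$. Player 1, the maximizer, chooses $a\in A$, and player 2 simultaneously chooses $b\in A$.
3. The payoffs $r(s,a,b)\in[0,1]$.
4. The probabilities $p(t;s,a,b)$ of moving from $s$ to $t$.

The payoffs and probabilities are rational polynomials of degree at most $d$, written densely. The degree is part of the input. We write $p(s,a,b)$ for the vector of transition probabilities, and extend all functions to mixed actions by integration. We consider two assumptions.

**Assumption SC (single controller).** The vector $p(s,a,b)=p(s,a)$ does not depend on $b$.

**Assumption AT (additive transitions).** The input gives rationals $\gamma_s\in[0,1]$ and polynomial probability vectors $p_1,p_2$ with
$$p(s,a,b)=\gamma_s\,p_1(s,a)+(1-\gamma_s)\,p_2(s,b).$$

Switching control, which includes perfect information, is the case $\gamma_s\in\{0,1\}$. Neither assumption restricts the payoffs.

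### B. Solution concept

For $0<\lambda<1$, the discounted game gives stage $n$ the weight $\lambda(1-\lambda)^{n-1}$. Its value vector is the unique solution of Shapley's equation
$$v_\lambda(s)=\operatorname{val}\big[\lambda r(s,a,b)+(1-\lambda)\,p(s,a,b)\cdot v_\lambda\big],\tag{1}$$
where val is the value in mixed actions. Optimal mixed actions in (1) form optimal stationary strategies [1], [5]. By Carathéodory's theorem they may be taken finitely supported.

**Definition 1.** A vector $v$ is the *uniform value* if, for every $\varepsilon>0$ and initial state $s$, each player has one strategy that guarantees the expected average payoff $v(s)$, up to $\varepsilon$, over every sufficiently long horizon.

The uniform value exists and equals $\lim_{\lambda\to0}v_\lambda$, both for finite games [2] and for polynomial games [7]. We use only this description of $v$.

### C. Computation in fixed dimension

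**Lemma 1 ([13]).** For first-order formulas over the reals with rational coefficients and a bounded number of variables, quantifier elimination takes polynomial time. So does listing the realizable sign conditions of a family of polynomials. A real number defined by such a formula can be approximated in time polynomial in the input size and $\log(1/\varepsilon)$. If it is nonzero, its absolute value is at least $2^{-\mathrm{poly}}$.

Let $\mathcal M$ be the set of vectors of moments, of degrees $1$ to $d$, of probability measures on $A$.

**Lemma 2.** Suppose a convex function can be evaluated to any number of digits in polynomial time. Then so can its minimum over a product of a rational box and copies of $\mathcal M$.

*Proof.* The body $\mathcal M$ lies in the unit cube and contains a rational simplex of polynomial bit size, given by interpolation nodes. Linear optimization over $\mathcal M$ is polynomial optimization over $A$, to which Lemma 1 applies. The claim now follows from the oracle theorems for the ellipsoid method [14, Ch. 4]. ∎

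## III. Finite Strategy Case

We need three facts about finite games, all for Section V.

**Theorem 1 (Asadi [9]).** The uniform value of a finite stochastic game with rational data can be approximated within a prescribed $\varepsilon$ in deterministic polynomial time.

Time polynomial in the input size and $1/\varepsilon$ is enough for our purposes.

Call two nonnegative vectors or matrices *$\delta$-close* if each entry of either is at most $e^\delta$ times the corresponding entry of the other. Call two sets $\delta$-close if every element of either is $\delta$-close to an element of the other. The next estimate underlies Solan's continuity theorem [15].

**Lemma 3.** If $P$ and $P'$ are $\delta$-close stochastic $S\times S$ matrices, then $\lambda(I-(1-\lambda)P)^{-1}$ and $\lambda(I-(1-\lambda)P')^{-1}$ are $2S\delta$-close for every $\lambda$.

*Proof.* By the matrix-tree theorem, the determinant and cofactors of $I-(1-\lambda)P$ are polynomials in the off-diagonal entries of $P$. They have nonnegative coefficients and degree at most $S$. ∎

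The last fact is a variant of an example of Kohlberg [16]. Let $c\in\{0,1\}$. A *clock state of order $K$ and payoff $c$* has stage payoff $c$. The player for whom $c$ is the worst payoff chooses $i\in\{1,\dots,K\}$, and the other chooses $j$ from the same set. If $i<j$, play stays in this state. If $i>j$, it moves to an absorbing state with payoff $c$. If $i=j$, it continues according to a prescribed distribution.

**Lemma 4.** Consider a clock state in a game discounted at rate $\rho=\lambda^K$. If its continuation has expected value $\bar u\in[0,1]$, then its own value is $\lambda c+(1-\lambda)\bar u$.

*Proof.* By symmetry and homogeneity, take $c=0$ and $\bar u=1$. With the proposed value, the matrix of continuation values has entries $1-\lambda$, $1$, $0$ for $i<j$, $i=j$, $i>j$. Weights proportional to $\lambda^{i-1}$ and $\lambda^{K-j}$ equalize its columns and its rows. Its value is therefore $(1-\lambda)/(1-\rho)$, so Shapley's equation holds. That equation has a unique solution. ∎

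## IV. Single-Controller Case

### A. Problem Setup

Assume SC. We reduce the game to an optimal stopping problem. The decomposition into end components follows [17], [18], and the use of superharmonic functions and invariant measures follows [19]. The additional step is a merging procedure that makes the resulting convex programs well conditioned.

For $s\in E\subseteq\mathcal S$, let $A_E(s)=\{a:p(E;s,a)=1\}$. Draw an arc $s\to t$ if $p(t;s,a)>0$ for some $a\in A_E(s)$. The set $E$ is an *end component* if all $A_E(s)$ are nonempty and this graph is strongly connected.

Maximal end components are disjoint. They are found by repeatedly deleting states with $A_E(s)=\emptyset$ and splitting into strongly connected components. By Lemma 1 this takes polynomial time. The *gain* of a maximal end component is
$$g_E=\inf_{h\in\mathbb R^E,\ \nu}\ \max_{s\in E,\ a\in A_E(s)}\big[r(s,a,\nu(s))+p(s,a)\cdot h-h(s)\big],\tag{2}$$
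where $\nu$ ranges over stationary strategies of player 2.

By waiting long enough, the controller may be able to make one transition arbitrarily more likely than another. To record this, consider for $C\subseteq\mathcal S$ the distributions $p(s,a)$ conditioned on leaving $C$, where $s\in C$ and leaving has positive probability. The elements of the closure of this set are the *exits* of $C$. An exit supported on a set $U\supseteq C$ exists exactly when
$$\inf\left\{\frac{p(\mathcal S\setminus U;s,a)}{p(\mathcal S\setminus C;s,a)}:\ s\in C,\ p(\mathcal S\setminus C;s,a)>0\right\}\tag{3}$$
is zero.

Given a partition of $\mathcal S$ into classes, call a nonempty collection of classes *closed* if each member has an exit supported on the union of the collection. Start from singletons. While a closed collection exists, merge an inclusion-minimal one into a single class.

The largest closed subcollection of any collection is found by repeatedly deleting classes that fail the test (3). A minimal one is found by trying to drop each class in turn. A closed collection has at least two members, so there are fewer than $S$ merges. The whole procedure takes polynomial time. From now on, "class" refers to the final partition.

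### B. Preliminary Results

By Lemma 1, there is a rational $0<\eta\le1$ of polynomial bit size that bounds from below every nonzero number of the form (3) or $\max_{a\in A_E(s)}p(t;s,a)$. Put $H=(2/\eta)^S$.

**Lemma 5.** The infimum (2) is attained and lies in $[0,1]$. It can be approximated in time polynomial in the input size and $\log(1/\varepsilon)$.

*Proof.* The objective is at most $1$ when $h=0$. It is nonnegative, as one sees at a state minimizing $h$. Suppose it is at most $1$, and normalize $\min h=0$. Every arc $s\to t$ gives $\eta h(t)\le h(s)+1$. Strong connectivity then gives $h\in[0,H]^E$.

The objective is convex in $h$ and the moments of $\nu$, and Lemma 1 evaluates it. Apply compactness and Lemma 2. ∎

Let $g_C$ be the largest gain of a maximal end component meeting the class $C$, or zero if there is none. Among vectors $y$ that are constant on classes, consider the constraints
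$$y(C)\ge g_C,\qquad y(C)\ge\pi\cdot y\quad\text{for every class }C\text{ and exit }\pi\text{ of }C.\tag{4}$$
The feasible set is closed, bounded below, and stable under coordinatewise minimum. It contains the constant vector $1$. Hence it has a least element $w\in[0,1]^S$.

**Lemma 6.** The uniform value equals $w$.

*Proof.* Letting $\lambda\to0$ in (1) gives
$$v(s)\ge p(s,a)\cdot v\quad\text{for all }s,a.\tag{5}$$
If $v$ is constant on a set $C$, it follows that $v(C)\ge\pi\cdot v$ for every exit of $C$.

We show by induction that $v$ is constant on every class formed. In a minimal closed collection, the classes on which $v$ is smallest form a closed collection themselves, by the last inequality. They are therefore all of it.

Similarly, (5) and strong connectivity show that $v$ is constant on each maximal end component $E$. In (2), take $h=(1-\lambda)v_\lambda/\lambda$ and let $\nu$ be optimal at rate $\lambda$. Equation (1) gives $g_E\le\max_Ev_\lambda$. Thus $g_E\le v$ on $E$. So $v$ satisfies (4), and $v\ge w$.

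Conversely, (4) implies that $w$ satisfies (5). Let $\nu$ attain (2) on each maximal end component and be arbitrary elsewhere. Fix an initial state $s_0$. Let $\xi^\lambda$ be the normalized discounted occupation measure on $\mathcal S\times A$ of an optimal strategy of player 1. Then
$$v_\lambda(s_0)\le\int r(s,a,\nu(s))\,d\xi^\lambda,\qquad \int w(s)\,d\xi^\lambda\le w(s_0).$$

Any weak limit point $\xi$ as $\lambda\to0$ is invariant, meaning that $\int p(t;s,a)\,d\xi=\xi(\{t\}\times A)$ for all $t$. The states of positive mass therefore split into closed irreducible sets of the induced Markov chain. Each of these lies in a maximal end component $E$, and $\xi$-almost every action used there lies in $A_E(s)$. Integrating (2), the terms in $h$ cancel. Hence
$$v(s_0)\le\sum_Eg_E\,\xi(E\times A)\le\int w(s)\,d\xi\le w(s_0).\qquad∎$$

### C. Main Theorem

**Theorem 2.** Under SC, the uniform value can be approximated within $\varepsilon$ in deterministic time polynomial in the input size and $\log(1/\varepsilon)$.

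*Proof.* No collection of classes is closed. We can therefore order the classes as $C_1,C_2,\dots$ so that $C_i$ has no exit supported on $C_i\cup C_{i+1}\cup\cdots$. Every exit of $C_i$ then gives mass at least $\eta$ to earlier classes.

Define $\theta(C_i)=H(1-(\eta/2)^i)$. Then $1\le\theta\le H$, and every exit $\pi$ of $C_i$ satisfies
$$\theta(C_i)-\pi\cdot\theta\ge H\big(\eta(\eta/2)^{i-1}-(\eta/2)^i\big)\ge1.$$
Let $\tau(y)\ge0$ be the largest violation of a constraint in (4). Then $y+\tau(y)\theta$ is feasible, so $y+H\tau(y)\ge w$. By Lemma 6,
$$v(s)=\min\{y(s)+H\tau(y):\ y\in[0,1]^S\text{ constant on classes}\}.$$
The objective is convex and $\log H$ is polynomially bounded. Lemmas 1 and 5 evaluate the objective to any precision. Lemma 2 completes the proof. ∎

**Remark.** In a SER-SIT game, the payoff is $c(s)+r_0(a,b)$ and the transition vector is $p(a,b)$. Substitution in (1) gives $v_\lambda(s)=\lambda c(s)+\operatorname{val}[r_0+(1-\lambda)p\cdot c]$. The uniform value is thus the value of a one-state game, so Theorem 2 covers this class too.

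## V. Additive Case

### A. Problem Setup

Assume AT. A small absolute error in a transition probability can change the uniform value completely. Lemma 3 permits small relative errors, but near a zero of a nonconstant probability no finite set of actions has small relative error. We therefore simulate each continuous choice by an auxiliary finite game.

A *monomial family* is a set
$$\mathcal F=\{(c_tx^{m_t})_{t\in\mathcal S}:x\in(0,1]^k\},\qquad c_t\in\mathbb Q_{\ge0},\quad m_t\in\mathbb Z_{\ge0}^k.$$
We first approximate the transitions by such families. We then prove a positivity theorem that lets a finite game enforce membership in a family. Throughout, $0<\delta\le1/2$.

### B. Preliminary Results

The first lemma is a quantitative counterpart of the fact that logarithmic limit sets of semialgebraic sets are polyhedral [20].

**Lemma 7.** Let $p(a)$ be a rational polynomial probability vector on a closed rational box $I\subseteq A$. In time polynomial in the input size and $1/\delta$, one can compute monomial families whose union is $\delta$-close to $p(I)$. Their exponents are polynomially bounded.

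*Proof.* Call a quantity *moderate* if its magnitude is bounded by a polynomial in the input size and $1/\delta$. This polynomial will be enlarged a bounded number of times. A *cone* is a set $c+\mathbb R_+g_1+\dots+\mathbb R_+g_k$. Logarithms are taken coordinatewise, and distances are in the maximum norm.

Let $R(y)=\sum c_my^m$ be a nonzero polynomial with $T$ terms. Each pair of terms defines a slab
$$\big|\langle m-m',u\rangle+\log|c_m/c_{m'}|\big|\le\log T$$
in the coordinates $u=\log y$. Outside these slabs, one term outweighs all the others together. There $R$ is nonzero and has the sign of that term. If $1/\eta$ is moderate, each slab is covered by moderately many *thin slabs* $\gamma\le y^{m-m'}\le(1+\eta)\gamma$ with rational $\gamma$.

*Step 1: at most $k$ coordinates.* Let $Y\subseteq\mathbb R_{>0}^j$, with $j\le k$, be semialgebraic with a description of polynomial size. We claim that $\log Y$ can be approximated in Hausdorff distance, to any inverse moderate accuracy, by a union of cones with moderate apexes and moderate integer generators. We use induction on $j$, the case $j=0$ being trivial.

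Take the slabs of all polynomials describing $Y$, widened slightly to have rational boundaries. Their complement consists of polynomially many open polyhedra. Each lies inside or outside $\log Y$, and the dominating terms tell which. These polyhedra have moderate integer normals and moderate right-hand sides. By Cramer's rule, the closure of each is the sum of a polytope with moderate vertices and the conic hull of moderate integer vectors. A net of the polytope and all choices of at most $j$ of these vectors give the required cones.

On the part of $Y$ in a thin slab, one coordinate of $u$ is within $\eta$ of an affine function of the others. The slopes are ratios of moderate integers. Project this coordinate away by Lemma 1, and apply induction with finer accuracy. Lift the resulting cones by the affine function and clear denominators in their generators. This proves the claim.

*Step 2: all coordinates.* Split $I$ according to which $p_t$ vanish. On each part, retain only the positive coordinates.

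Any $k+1$ of the $p_t$ satisfy a nonzero polynomial relation of degree at most $D$ in each variable, provided that $(D+1)^{k+1}>((k+1)dD+1)^k$. This holds for a moderate $D$, and linear algebra finds the relation. Membership of $p(a)$ in the thin slabs of all these relations is decided by polynomially many inequalities in $a$. Split the domain by their sign conditions.

On each resulting piece $X$, every set $J$ of $k+1$ coordinates carries a nonzero moderate integer vector $n_J$ for which $\langle n_J,\log p(a)\rangle$ is constant up to $\eta$. Choose a maximal set $B$ of coordinates that contains the support of no $n_J$. Then $|B|\le k$. For each $t\notin B$, some $n_J$ is supported on $B\cup\{t\}$ and involves $t$. Thus $\log p_t$ is within $\eta$ of an affine function of $\log p_B$.

Apply Step 1 to $p_B(X)$ and lift by these functions. With sufficiently fine accuracies, the resulting cones are within distance $\delta/2$ of $\log p(X)$. The entries of their generators are ratios of moderate integers. They are nonpositive because $p\le1$. Move each apex by at most $\delta/2$ so that it is $(\log c_t)_t$ with rational $c_t$.

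*Step 3: a common denominator.* Fix a generator $g$ of one of these cones. For each $x\in(0,1]$, the set
$$\{a\in I:\ \tfrac12c_tx^{-g_t}\le p_t(a)\le2c_tx^{-g_t}\text{ for all retained }t\}$$
is nonempty and compact. Clearing the denominator of each $g_t$ separately describes it by polynomials of moderate degree. Its lexicographically least point $a(x)$ is defined by a formula with boundedly many variables.

By Lemma 1, each coordinate of $a(x)$ is an algebraic function of moderate degree. By Puiseux's theorem, near zero it is a power series in $x^{1/e_i}$ for a moderate $e_i$. Every $p_t(a(x))$ is then a series in $x^{1/(e_1\cdots e_k)}$, and its order is $-g_t$. So the entries of $g$ have a moderate common denominator.

Scale the generators to be integral, exponentiate, and put $c_t=0$ for the discarded coordinates. This gives the families. ∎

The next lemma belongs to a line of results of Poincaré [21], Pólya [22] and Handelman [23]. We need a degree bound that does not depend on the sizes of the coefficients.

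**Lemma 8.** Let $f=\sum f_mz^m$ have degree at most $D$ in each of $k$ variables, and put $F=\sum|f_m|z^m$. Suppose $f\ge\delta F$ on $\mathbb R_{>0}^k$. Then there is a nonzero polynomial $q$ such that $q$ and $qf$ have nonnegative coefficients. Its degree in each variable is at most an explicit number $N=\mathrm{poly}(D,1/\delta)$.

*Proof.* We may assume $f\ne0$. Let $P$ be its Newton polytope. Let $\phi:P\to\mathbb R$ be the least concave majorant of $m\mapsto\log|f_m|$. Put
$$h=k+1,\qquad\Lambda=hP\cap\mathbb Z^k,\qquad T=(hD+1)^k,$$
$$G(z)=\sum_{m\in\Lambda}G_mz^m,\qquad G_m=e^{h\phi(m/h)},\qquad g=F^kf.$$
Concavity gives $|g_m|\le T^kG_m$. Each term of $G$ is at most $F^h$ on the positive orthant, so $g\ge(\delta/T)G$ there.

Set $\psi(m)=g_m/(T^kG_m)\in[-1,1]$ and $\sigma=\delta/T^{k+1}$. Let $\Pi$ be the closure of the set of distributions $\pi_z(m)=G_mz^m/G(z)$ on $\Lambda$. Then $\mathbf E_\pi\psi\ge\sigma$ for every $\pi\in\Pi$. As for any finite exponential family, every point of $hP$ is the mean of some $\pi\in\Pi$.

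Take $q=G^{n-1}F^k$, with $n>T$ chosen below. Fix an exponent $j$ of $G^n$; no other exponent occurs in $qf$. Let $X_1,\dots,X_n$ be independent with law $\pi\in\Pi$, and let $\bar\psi$ be the average of the $\psi(X_i)$. By symmetry, the coefficient of $z^j$ in $qf=G^{n-1}g$ is a positive multiple of
$$\mathbf E\big[\bar\psi\ \big|\ X_1+\dots+X_n=j\big].\tag{6}$$
This holds for every $\pi_z$. By continuity, it holds for every $\pi\in\Pi$ under which the condition has positive probability. We choose $\pi$ with mean $j/n$ and bound this probability from below.

Write $n\pi(m)=n_m+\alpha_m$, with $n_m$ an integer and $0\le\alpha_m<1$. Then $r=\sum\alpha_m$ is an integer below $T$, and $j'=\sum\alpha_mm$ is a lattice point. We claim that there are $m_1,\dots,m_r\in\Lambda$ with
$$\sum_im_i=j',\qquad\prod_iG_{m_i}\ge\prod_mG_m^{\alpha_m}.\tag{7}$$
For $r=0$ this is trivial. Otherwise, a basic solution of the linear program defining $\phi(j'/(rh))$ gives exponents $v_0,\dots,v_k$ of $f$ and weights $\beta_l\ge0$ with
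$$\sum\beta_l=rh,\qquad\sum\beta_lv_l=j',\qquad\sum\beta_l\log|f_{v_l}|=rh\,\phi(j'/(rh)).$$
Since $\sum\lfloor\beta_l\rfloor\ge(r-1)h$, the vector $\beta$ splits into $r$ nonnegative vectors of total weight $h$, the first $r-1$ of them integral. Let $m_i$ be the corresponding combinations of the $v_l$. All lie in $\Lambda$, the last because $j'$ is integral. Concavity gives
$$\sum_i\log G_{m_i}\ge rh\,\phi(j'/(rh))\ge\sum_m\alpha_m\log G_m,$$
which proves (7).

It follows from (7), first for each $\pi_z$ and then for $\pi$, that $\prod_i\pi(m_i)\ge\prod_m\pi(m)^{\alpha_m}$. Since $\pi(m)\ge\alpha_m/n$, this product is at least $(en)^{-T}$.

Put $n'=n-r$. By the standard lower bound on multinomial coefficients [24, Sec. 11.1], the first $n'$ variables have counts $(n_m)$ with probability at least
$$(n+1)^{-T}\prod_m\big(n'\pi(m)/n_m\big)^{n_m}\ge(n+1)^{-T}(n'/n)^{n'}\ge(e(n+1))^{-T}.$$
The condition in (6) therefore has probability at least $(e(n+1))^{-2T}$.

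Hoeffding's inequality gives $\mathbf P(\bar\psi\le\sigma/2)\le e^{-n\sigma^2/8}$. Choose $n$ polynomial in $T$ and $1/\sigma$ so that $(e(n+1))^{2T}e^{-n\sigma^2/8}\le\sigma/4$. Then (6) is at least $(\sigma/2)(1-\sigma/4)-\sigma/4>0$. We may take $N=nhD$. ∎

### C. The finite game

Cut $A$ into boxes of side $1/\lceil4kd^2/\delta\rceil$. By Markov's inequality for derivatives of polynomials, each payoff varies by at most $\delta$ on a product of two boxes. For each state and box, apply Lemma 7 to $p_1(s,\cdot)$ and to $p_2(s,\cdot)$. Each resulting family is labeled by its state, its box, and the player who *owns* it.

Let $D$ bound all exponents. Take $N$ from Lemma 8 and put $K=4k(N+D)+2$. For a family $\mathcal F$, define
$$w_t(z)=c_t\prod_{l=1}^kz_l^{m_{t,l}}(1+z_l)^{D-m_{t,l}}.$$
Scale these polynomials by a common factor so that all their coefficients $w_{t,m}$ together sum to one.

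Let $\pi_{\mathcal F}(x)$ be the vector $(c_tx^{m_t})_t$ normalized to sum to one. It is proportional to $w(z)$ when $x_l=z_l/(1+z_l)$. The normalizing sum lies in $[e^{-\delta},e^\delta]$, so $\pi_{\mathcal F}$ is Lipschitz in $x$. For a given state, box and owner, these vectors form a set $2\delta$-close to the true transition vectors.

The finite game has two absorbing states, with payoffs $0$ and $1$, and three further kinds of states.

1. **Original states.** At $s$ the stage payoff is $0$. Each player chooses one of his families for $s$, say $\mathcal F$ and $\mathcal F'$. Let $\bar r$ be the original payoff at the centers of their boxes. Play moves to $(\mathcal F,\mathcal F',1)$ with probability $\bar r$, and to $(\mathcal F,\mathcal F',0)$ otherwise.
2. **Clock states.** The state $(\mathcal F,\mathcal F',c)$ is a clock state of order $K$ and payoff $c$. It continues to $\mathcal F$ with probability $\gamma_s$, and to $\mathcal F'$ otherwise.
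3. **Family states.** At $\mathcal F$ the owner chooses $j\in\{0,\dots,N+D\}^k$, and the opponent chooses $i\in\{0,\dots,N\}^k$. Play moves to $t\in\mathcal S$ with probability $w_{t,j-i}$, and otherwise stays. The stage payoff is $0$ if player 1 owns $\mathcal F$, and $1$ if player 2 does.

In a family state, the owner can imitate a continuous action by a geometric distribution. The opponent can use the multiplier of Lemma 8 to stop him from doing much better.

Let $u$ be the value of the finite game at discount rate $\rho=\lambda^K$. Below, dot products run over $\mathcal S$, and $O(\cdot)$ refers to $\lambda\to0$ with the game fixed.

**Lemma 9.** Let $\mathcal F$ be a family of player 1 at state $s$.

a. There are an action $a$ in its box and a distribution $\pi$, $5\delta$-close to $p_1(s,a)$, with $u(\mathcal F)\le\pi\cdot u$.

b. Uniformly in $x\in(0,1]^k$, we have $u(\mathcal F)\ge\pi_{\mathcal F}(x)\cdot u-O(\lambda^2)$.

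For a family of player 2, the same statements hold with $p_2$ and $1-u$ in place of $p_1$ and $u$.

*Proof.* Put $\Delta_t=u(t)-u(\mathcal F)$. Shapley's equation at $\mathcal F$ reads
$$\operatorname{val}_{j,i}\Big[\sum_tw_{t,j-i}\Delta_t\Big]=\frac{\rho\,u(\mathcal F)}{1-\rho}.\tag{8}$$

Suppose (a) fails, so that in particular $u(\mathcal F)>0$. For $z>0$, the distribution proportional to $w_t(z)(1+\delta\operatorname{sign}\Delta_t)$ is $5\delta$-close to a true transition vector. Failure of (a) gives
$$f(z):=-\sum_tw_t(z)\Delta_t\ \ge\ \delta\sum_tw_t(z)|\Delta_t|.$$
The $w_t$ have nonnegative coefficients, so Lemma 8 applies to $f$. Let the opponent choose $i$ with probability proportional to $q_i$. Row $j$ of (8) then yields a negative multiple of the coefficient of $z^j$ in $qf$. The left side of (8) is therefore nonpositive, a contradiction.

For (b), the Lipschitz property lets us assume $x\in[\lambda^2,1-\lambda^2]^k$. Then $z\in[\lambda^2,\lambda^{-2}]^k$. Let the owner choose $j$ with probability proportional to $z^j$. Column $i$ of (8) yields
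$$\frac{z^i\sum_tw_t(z)}{\sum_jz^j}\,\big(\pi_{\mathcal F}(x)\cdot u-u(\mathcal F)\big).$$
The first factor is at least $\lambda^{K-2}/(N+D+1)^k$, while the right side of (8) is $O(\lambda^K)$. This proves (b). Exchanging the players gives the last assertion. ∎

### D. Main Theorem

**Theorem 3.** Assume AT. In time polynomial in the input size and $1/\varepsilon$, one can construct a finite stochastic game whose uniform value at the states of $\mathcal S$ is within $\varepsilon$ of $v$. Consequently, $v$ can be approximated within $\varepsilon$ in deterministic time polynomial in the input size and $1/\varepsilon$.

*Proof.* Let $\varepsilon\le1$, and use the game above with $\delta=\varepsilon/(30S)$. Lemmas 7 and 8 give the bound on its construction time. By Lemma 4,
$$u(s)=\operatorname{val}_{\mathcal F,\mathcal F'}\big[\lambda\bar r+(1-\lambda)\big(\gamma_su(\mathcal F)+(1-\gamma_s)u(\mathcal F')\big)\big]+O(\lambda^2).\tag{9}$$

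Define a stationary strategy $\mu$ in the polynomial game as follows. At $s$, draw $\mathcal F$ from an optimal mixed action in (9), and play the action given by Lemma 9a.

Let $\nu$ be a finitely supported optimal stationary strategy of player 2 in the polynomial game at rate $\lambda$. To each $b$ in the support of $\nu(s)$, associate a family $\mathcal F'$ whose box contains $b$ and a point $x$ with $\pi_{\mathcal F'}(x)$ $2\delta$-close to $p_2(s,b)$. Lemma 9b gives $u(\mathcal F')\le\pi_{\mathcal F'}(x)\cdot u+O(\lambda^2)$.

Averaging in (9), we obtain
$$u\le\lambda\big(r(\mu,\nu)+\delta\big)+(1-\lambda)P'u+O(\lambda^2)\quad\text{on }\mathcal S.$$
Here $P'$ is a stochastic matrix $5\delta$-close to the transition matrix of $(\mu,\nu)$. Iterate this inequality, and use Lemma 3 and the optimality of $\nu$. This gives
$$u\le v_\lambda+(e^{10S\delta}-1)+\delta+O(\lambda)\le v_\lambda+\varepsilon+O(\lambda).$$
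Exchanging the players gives the opposite bound. Let $\lambda\to0$. The last assertion follows from Theorem 1. ∎

## VI. General Case

### A. Problem Setup

We now use three states. The initial state has payoff $0$. From it, play is absorbed with payoff $1$ with probability $W(a,b)$, and with payoff $0$ with probability $L(a,b)$. Let $v$ be the uniform value of the initial state.

**Lemma 10.** Let $0<\varepsilon<1$.

a. If some mixed action $\mu$ satisfies $W(\mu,b)>0$ and $L(\mu,b)\le\varepsilon W(\mu,b)$ for all $b$, then $v\ge1-\varepsilon$.

b. If $v>\varepsilon$, then some $\mu$ satisfies $W(\mu,b)>\varepsilon L(\mu,b)$ for all $b$.

*Proof.* In (a), compactness bounds the absorption probability under $\mu$ away from zero. The payoff conditional on absorption is at least $1/(1+\varepsilon)$.

In (b), choose $\lambda$ with $v_\lambda>\varepsilon$. By (1), an optimal $\mu$ satisfies $(1-v_\lambda)W(\mu,b)-v_\lambda L(\mu,b)\ge\lambda v_\lambda/(1-\lambda)>0$ for all $b$. ∎

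Both conditions are unchanged if $W$ and $L$ are multiplied by the same positive number. So it suffices to construct nonnegative polynomials on a product of rational rectangles. They can then be rescaled to the unit squares and normalized so that $W+L\le1$.

Player 1 will announce the intermediate results of a computation through the atoms of one mixed action. Player 2 will test one wire of the computation. The probabilities are squared errors, so any error is eventually exposed in an undiscounted game.

### B. Preliminary Results

We first normalize the PosSLP instance. Represent each integer as a fraction with positive denominator, using
$$\frac xy\pm\frac{x'}{y'}=\frac{(xy'\pm x'y)/2}{(yy'+0)/2},\qquad 0=\frac{1-1}2.$$
This gives a program $u_0=1,u_1,\dots,u_n$ with the operations $(u\pm u')/2$ and $uu'$, in which $u_n$ has the sign of the original output. We have $|u_i|\le1$, and $u_i$ is an integer multiple of $2^{-2^i}$.

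Let $\delta=2^{-2^m}$, with $m\ge n$ chosen below. We compute the numbers $\delta u_i$ with a network of *blocks*. A block has two local variables, some input polynomials, and an output polynomial.

| Block | Inputs | Output |
|---|---|---|
| constant | none | $1/2$ |
| square | $z_2$ | $z_2^2$ |
| sum or difference | $z_1,\ z_2$ | $(z_1\pm z_2)/2$ |
| product | $z_1,\ z_2$ | $z_1z_2$ |
| quotient | $z_1,\ z_1z_2$ | $z_2$ |
| final | $z_1,\ z_2^2$ | none |

Each input is joined by a *wire* to the output of an earlier block. The constant block and $m$ square blocks produce $\delta=\delta u_0$. A sum or difference uses one block. A multiplication uses a product block, with output $\delta^2uu'$, followed by a quotient block whose inputs are wired to $\delta$ and $\delta^2uu'$. The inputs of the final block are wired to $\delta$ and $\delta u_n$.

Number the blocks $1,\dots,N$ in this order, so that $N\le m+2n+2$. Let $o_i$ be the output polynomial of block $i$, and let $o_i^*\in[-1,1]$ be its intended value.

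Each block other than the final one has a *correct point* $z^*$, at which its inputs take their intended values. For constant and square blocks we set the unused coordinates to zero. The final block has the correct point $(\delta,\sqrt{\delta u_n})$ if $u_n>0$. Every correct point satisfies $|z_1^*|\le\delta$ and $|z_2^*|\le1$.

**Lemma 11.** Suppose $|z_2|\le1$. For each nonfinal block other than a quotient,
$$(o(z)-o^*)^2\le4\sum_{\text{inputs }h}(h(z)-h(z^*))^2.$$
For a quotient, the same holds with $4\delta^{-2}$ in place of $4$.

*Proof.* For a product, $|z_1z_2-z_1^*z_2^*|\le|z_1-z_1^*|+|z_2-z_2^*|$. For a quotient, $\delta|z_2-z_2^*|\le|z_1-\delta|+|z_1z_2-\delta z_2^*|$. The other cases are immediate. ∎

Fix $\varepsilon=2^{-\ell}$ and put
$$R=(9/\varepsilon)^N,\qquad c=\frac1{4(4N)^{2n}R},\qquad\varphi(z)=c\,z_1^{2n}z_2^4,\qquad\Lambda=N^N.$$
Choose $m\ge n$ so that
$$\Lambda\delta\le\tfrac12,\qquad(N+1)^2(2\Lambda)^{2n+6}\delta^2\le c\,\varepsilon^{N+1}.\tag{10}$$
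Apart from $\delta$, these quantities have logarithms polynomial in $n,m,\ell$. Hence $m=O(n+\ell)$ suffices.

Player 1 chooses $a=(\sigma,x)\in[0,N+1]\times[-1,1]$. His local variables in block $i$ are $z^{(i)}=(\sigma-i,x)$. Thus $\sigma$ both selects a block and carries a small number. Let $P_i$ be the Lagrange polynomials for the nodes $1,\dots,N$, and put $s_i=P_i(\sigma)^{2n+6}$. Each $P_i$ is $\Lambda$-Lipschitz on $[0,N+1]$.

Number the wires $1,\dots,M$, and let $Q_e$ be the Lagrange polynomials for these nodes. Player 2 chooses $b=(\tau,y)\in[1,M]\times[-1,1]$. For a wire $e$ from block $i$ to the input $h$ of block $j$, put
$$W_e=s_i\,\big(y-o_i(z^{(i)})\big)^2+s_N\,\varphi(z^{(N)}),\qquad L_e=s_j\,\big(y-h(z^{(j)})\big)^2.$$
Finally, define
$$W=\sum_eQ_e(\tau)^2W_e,\qquad L=\sum_eQ_e(\tau)^2L_e.$$
These are nonnegative polynomials in four variables. They can be written out in polynomial time, since $\delta$ does not occur in their coefficients.

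### C. Main Theorem

**Theorem 4.** Given a PosSLP instance and an integer $\ell\ge2$ in unary, one can construct in polynomial time a three-state game with action sets $[0,1]^2$ such that:

1. If the output of the instance is positive, then $v\ge1-2^{-\ell}$.
2. Otherwise, $v\le2^{-\ell}$.

*Proof.* Use the game above. For a finite measure $\mu$ on the actions of player 1, let $\mu_i$ be the measure $s_i\,d\mu$, written in the local variables of block $i$. It is supported on $|z_1|\le N$, $|z_2|\le1$.

1) Suppose $u_n>0$, so that $u_n\ge\delta$. Let $a_i$ be the action whose local variables in block $i$ are its correct point. Give $a_i$ the mass $\varepsilon^i/s_i(a_i)$. By (10), $P_i(a_i)\ge1/2$, while $|P_j(a_i)|\le\Lambda\delta$ for $j\ne i$. So $\mu_j$ has mass $\varepsilon^j$ at the correct point, plus a remainder of mass at most $(2\Lambda\delta)^{2n+6}$.

For a wire $e$ from $i$ to $j>i$, and every $y$, it follows that
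$$W_e(\mu,y)\ge\varepsilon^i(y-o_i^*)^2+\varepsilon^Nc\,\delta^{2n+4},$$
$$L_e(\mu,y)\le\varepsilon^j(y-o_i^*)^2+(N+1)^2(2\Lambda\delta)^{2n+6}.$$
Thus $W_e>0$, and $L_e\le\varepsilon W_e$ by (10). The $Q_e$ have no common zero, so the same inequalities hold for $W$ and $L$. Normalize $\mu$ and apply Lemma 10a.

2) Suppose $u_n\le0$ and $v>\varepsilon$. Take $\mu$ from Lemma 10b, and put
$$\Phi=\int\varphi\,d\mu_N,\qquad E_i=\int(o_i-o_i^*)^2\,d\mu_i\quad(i<N).$$
For a wire $e$ from block $i$ to the input $h$ of block $j$, the action $b=(e,o_i^*)$ gives
$$\varepsilon\int(h-o_i^*)^2\,d\mu_j<E_i+\Phi.\tag{11}$$
Since $E_1=0$, the first wire shows that $\Phi>0$.

By Lemma 11 and (11), $E_j+\Phi$ is at most $9/\varepsilon$ times the largest $E_i+\Phi$ among the blocks feeding $j$. A quotient contributes an additional factor $\delta^{-2}$. There are at most $n$ quotients, and none is used in computing $\delta$. Applying (11) to the two wires of the final block gives
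$$\int(z_1-\delta)^2\,d\mu_N\le R\Phi,\qquad\int z_2^4\,d\mu_N\le\int(z_2^2-\delta u_n)^2\,d\mu_N\le R\,\delta^{-2n}\Phi.$$

On the support of $\mu_N$ we have $z_1^{2n}\le(2\delta)^{2n}+(4N)^{2n}(z_1-\delta)^2$. Therefore
$$\Phi\le c\,\big(4^n+(4N)^{2n}\big)R\,\Phi\le\Phi/2,$$
a contradiction. ∎

**Remark.** Adding unused coordinates extends Theorem 4 to every $k\ge2$. In each such dimension, approximation with any fixed error below $1/2$ is PosSLP-hard. In particular, Theorems 2 and 3 cannot hold for general transitions unless PosSLP is in P.

## VII. Example

The following one-player game shows why Theorem 2 cannot be obtained by running the semidefinite program of [5] with a discount factor close to one.

There are states $1,\dots,n$ with payoff $0$, a losing absorbing state with payoff $0$, and a winning absorbing state $n+1$ with payoff $1$. At state $i$, the action $a\in[0,1]$ advances to $i+1$ with probability $a(1-a)$. It loses with probability $a^2$, and returns to state $1$ with probability $1-a$.

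Consider an optimal pure stationary strategy $(a_i)$ at rate $\lambda$, and put $\omega_i=\prod_{j\ge i}a_j(1-a_j)$. Suppose $v_\lambda(1)\ge1/2$. An excursion from state $1$ wins with probability $\omega_1>0$, and loses at state $i$ with probability $a_i^2\omega_1/\omega_i$. Winning must be at least as likely as losing, so
$$a_i^2\le\omega_i\le a_i\omega_{i+1},\qquad\text{and hence}\qquad\omega_i\le\omega_{i+1}^2.$$
Since $\omega_n\le1/4$, we get $\omega_1\le2^{-2^n}$. Also $v_\lambda(1)\le\omega_1/\lambda$. It follows that
$$v_\lambda(1)<\tfrac12\quad\text{whenever}\quad\lambda>2^{1-2^n}.$$

Now apply Section IV. The maximal end components are $\{1\}$ and the two absorbing states. Letting $a\to0$ at state $i$ shows that $\{1,\dots,i\}$ has an exit concentrated on $i+1$. For $i<n$, the action $0$ leads from $i+1$ back to $1$. The procedure therefore merges the states $1,\dots,n$ one at a time. The resulting class has an exit concentrated on the winning state, so (4) gives $v(1)=1$.

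## VIII. Conclusions and future work

We have shown that the complexity of the uniform value of a polynomial stochastic game depends on how the players share control of the transitions. One controller gives a polynomial-time algorithm. Two controllers acting additively give a fully polynomial approximation scheme, through a reduction to finite games. When the probabilities can compare the actions of the two players, a single nonabsorbing state can carry out exact arithmetic.

Several questions remain open. The hardness proof needs two coordinates per player, and general transitions on an interval are not settled here. Theorem 3 is polynomial in $1/\varepsilon$, and we do not know whether $\log(1/\varepsilon)$ is possible. We also do not know whether a PosSLP oracle suffices for general games in fixed dimension. Finally, the algorithms compute values only. In the example, good pure stationary strategies have exponentially many digits, so computing them calls for a succinct representation.
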